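# A Short Proof of Identifiability for Time Series with Latent Variables and Random Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hosseini, Kannan, Zhang and Poovendran introduced a linear time-series model in which each observed variable reads its own latent state after a random lag. Their main theorem says that, for generic parameters, the observations determine certain combinations of the system matrices. Its proof solves for the covariances as rational functions of the parameters and then computes the ranks of block Toeplitz matrices, case by case.

We prove the full theorem without solving for any covariance. The combinations in question are the coefficients of one matrix polynomial. A comparison of poles shows that this polynomial divides every recurrence satisfied by the covariances, so it is the shortest one. The same argument covers every value of the maximum lag, known or unknown, and also applies to sparse system matrices.

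## I. Introduction

When part of a dynamical system is hidden, different parameters may generate the same observations. Before fitting such a model, one should therefore ask what the data can determine. For the model with latent memory and random lags, this question is addressed by Theorem 1 of [1].

It is easy to see that the covariances of this model satisfy a linear recurrence whose coefficients are the desired combinations of parameters. The difficulty is to exclude competing recurrences. This paper gives a simpler way to do so, in three steps.

1. We absorb the randomness of the lags into a white noise. Filtering the observations by an explicit matrix polynomial $P$ then leaves a finite moving average, with covariance generating function $N$.

2. We show that $P$ divides every recurrence of the covariances, provided that $\det P$ and $\det N$ have no common zero. This determines the order and the coefficients together.

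3. We show that a common zero is exceptional. Once the dynamics are fixed, two facts suffice:
   - The zeros of $\det P$ do not depend on the noise covariances, while $N$ depends on them linearly.
   - When the state noise is switched off, $N$ factors explicitly.

The idea is easiest to see with one observed variable. The covariance generating function is then $N(s)/(P(s)P(1/s))$. The recurrence given by $P$ can be shortened only if a zero of $P$ cancels against a zero of $N$. Changing the noise variances changes $N$ and leaves $P$ alone, so it typically destroys any cancellation.

Section II discusses earlier work, and Section III fixes the model. Section IV introduces $P$ and $N$. Section V states the theorem and two consequences, and Section VI concludes. The proof of the theorem is completed in the Appendix.

## II. Related Work

The model, the theorem and the covariance recurrence in Lemma 1(a) are due to [1], which contains the only earlier proof we know. That proof expresses the noise cross-covariances as polynomials, and uses a Kronecker system of $p^2(4\theta_{\max}+3)$ equations to argue that the covariances are rational in the parameters. It then computes the covariances of two special systems, one for $\theta_{\max}\le1$ and one for $\theta_{\max}\ge2$, to show that a block Toeplitz determinant is not identically zero. Two further rank lemmas determine the order. None of these steps is needed here. Like [1], and like Geiger et al. [2] for autoregressions with hidden components, we use the fact that a nonzero polynomial vanishes only on a null set.

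A second line of work concerns vector ARMA models. Hannan [3] identified them through coprimeness and a rank condition on the leading coefficients, and our approach follows that principle. Lemma 3 is a variant of the classical divisibility property of coprime matrix fractions [4, Ch. 6], which also underlies minimal generators of matrix sequences [5]. We prove it directly in terms of $N$, so that no spectral factorization is required. Identification through extended Yule–Walker equations is studied in [6], [7], and through the spectral density in [8]. These works do not treat random lags.

Splitting a random coefficient into its mean and a state-dependent noise is also a known device [9], and it has been used for channels with random delays [10]. Our contribution is to bring these ideas to the model of [1], together with a short proof that no cancellation occurs generically.

## III. Model and Problem Setup

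The latent state $z_t\in\mathbb R^p$ and the observation $x_t\in\mathbb R^p$ obey

$$
\begin{cases}
z_t=Az_{t-1}+Bx_{t-1}+v_t,\\
x_t=z_{t-\Theta_t}+Dx_{t-1}+w_t.
\end{cases}\tag{1}
$$

Coordinate $i$ of $z_{t-\Theta_t}$ is $z_{t-\Theta_t(i)}(i)$. Each lag $\Theta_t(i)$ has probability mass function $q=(q_0,\dots,q_{\theta_{\max}})$, and we put $q_\theta=0$ for $\theta>\theta_{\max}$. The noises $v_t$ and $w_t$ are centered Gaussian vectors with covariances $\Sigma_V$ and $\Sigma_W$. All noise vectors and lags are mutually independent. Let $\mathcal F_t$ be the $\sigma$-field they generate up to time $t$.

As in [1], we work with the stationary regime of the system started at the origin. We spell out what this means. Given the lags, (1) is linear, so the solution started at the origin is the part $j<t$ of the series

$$
\begin{pmatrix}z_t\\x_t\end{pmatrix}=\sum_{j\ge0}H_{t,j}\begin{pmatrix}v_{t-j}\\w_{t-j}\end{pmatrix}.\tag{2}
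$$

Here the impulse response $H_{t,j}$ is a function of $A,B,D$ and $\Theta_t,\dots,\Theta_{t-j}$, the same function for every $t$. The terms of (2) are orthogonal. For nonsingular noise, the second moments therefore stay bounded exactly when $\sum_j\mathbb E\|H_{t,j}\|^2<\infty$. We then call $(A,B,D,q)$ *stable*, and we consider only stable systems.

For any noise covariances, singular or not, (2) converges in $L^2$ to a stationary solution of (1), with $(z_t,x_t)$ measurable with respect to $\mathcal F_t$. We use this solution from now on and write

$$\Gamma_k=\mathbb E[x_tx_{t-k}^T],\qquad k\in\mathbb Z.$$

By (2), each $\Gamma_k$ is a Borel function of the parameters, and **for fixed $(A,B,D,q)$ it is linear in $(\Sigma_V,\Sigma_W)$**.

The stationary solution is ergodic, being a time-invariant function of an i.i.d. sequence. It differs from the solution started at the origin by a tail of (2), which tends to zero in $L^2$. For either solution, the sample covariances of $x_1,\dots,x_T$ thus converge in $L^1$ to the $\Gamma_k$ as $T\to\infty$.

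## IV. System Equations

Put $m=\max(\theta_{\max},1)$ and $q(s)=\sum_\theta q_\theta s^\theta$, and define

$$
\begin{aligned}
P(s)&=(I-sA)(I-sD)-s\,q(s)B\\
&=I-(A+q_0B+D)s-(q_1B-AD)s^2-\sum_{\theta\ge2}q_\theta B\,s^{\theta+1}.
\end{aligned}\tag{3}
$$

This polynomial has degree at most $m+1$. We denote its coefficient of $s^j$ by $P_j$.

Collect the covariances in the formal two-sided series $\Gamma(s)=\sum_{k\in\mathbb Z}\Gamma_ks^k$. Such a series can be multiplied on either side by Laurent polynomials. Each coefficient of a product is a finite sum, so these multiplications are associative. Write $F^*(s)=F(1/s)^T$, and note that $\Gamma^*=\Gamma$. Set

$$N=P\,\Gamma P^*.\tag{4}$$

Let $L$ be the backward shift and let $a_t=P(L)x_t$. The coefficient of $s^k$ in $P\Gamma$ is $\mathbb E[a_tx_{t-k}^T]$, and in $N$ it is $\mathbb E[a_ta_{t-k}^T]$.

**Lemma 1.**

*(a) The series $P\Gamma$ contains no power of $s$ above $m$, and $N$ is a Laurent polynomial.*

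*(b) If $(\Sigma_V,\Sigma_W)=(0,I)$, then $N(s)=(I-sA)\,U\,(I-s^{-1}A^T)$ for a positive definite matrix $U$.*

*Proof.* Let

$$u_t=w_t+\big[z_{t-\Theta_t}-q(L)z_t\big].$$

The lag $\Theta_t$ is independent of $(\mathcal F_{t-1},v_t,w_t)$, and these determine $z_t,z_{t-1},\dots$. Conditionally on them, the bracket therefore has mean zero. Hence $\mathbb E[u_t\mid\mathcal F_{t-1}]=0$, so $u$ is white. The bracket is also uncorrelated with $w_t$, so $U=\mathbb E[u_tu_t^T]\succeq\Sigma_W$.

The second equation of (1) now reads $(I-DL)x_t=q(L)z_t+u_t$. Apply $I-AL$, which commutes with the scalar filter $q(L)$, and use the first equation. This gives

$$a_t=q(L)v_t+u_t-Au_{t-1}.\tag{5}$$

The right side has conditional mean zero given $\mathcal F_{t-m-1}$, so $\mathbb E[a_tx_{t-k}^T]=0$ for $k>m$. Thus $P\Gamma$, and with it $N=(P\Gamma)P^*$, has no power above $m$. Since $N^*=N$, the series $N$ has no power below $-m$ either. This proves (a). For (b), put $v=0$ in (5) and use $U\succeq I$. ∎

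## V. Main Results

### A. Identifiability of Model Parameters

For each $\theta_{\max}$, we use as coordinates the entries of $A,B,D$, the upper triangular entries of $\Sigma_V,\Sigma_W$, and $q_1,\dots,q_{\theta_{\max}}$.

**Definition 1.** A statement holds for *generic* parameters if, for each $\theta_{\max}$, it fails only on a Lebesgue null set.

Such a statement holds with probability one when the coordinates are drawn independently from densities, which is the formulation in [1].

**Definition 2.** A function of the parameters is *identifiable* for generic parameters if a single rule, which is not told $\theta_{\max}$, returns its value from $(\Gamma_k)_{k\in\mathbb Z}$ for generic parameters.

In particular, two generic systems whose observations have the same distribution give the same value. Our rule is to take the shortest recurrence, in the following sense.

**Definition 3.** A *recurrence* is a real $p\times p$ matrix polynomial $Q(s)=\sum_jQ_js^j$ with $Q_0=I$ such that $\sum_jQ_j\Gamma_{k-j}=0$ for all large $k$. The last condition says that $Q\Gamma$ has only finitely many positive powers of $s$.

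**Theorem 1** (cf. [1, Theorem 1]). *For generic $A,B,D,\Sigma_V,\Sigma_W$ and $q$ in (1), the polynomial $P$ has degree $m+1$ and is the unique recurrence of least degree. Consequently, as $T\to\infty$:*

- *For every $\theta_{\max}\ge0$, the matrices $A+q_0B+D$ and $q_1B-AD$ and the number $\max(\theta_{\max},1)$ are identifiable.*
- *For $\theta_{\max}\ge2$, the matrix $B$ is also identifiable up to a positive scalar.*

*Proof.* See the Appendix. ∎

The theorem also excludes nongeneric competitors of the same or lower order. Suppose that any stable system with maximum lag at most $m$ has the same covariances as a generic system. By Lemma 1(a), its polynomial (3) is a recurrence of degree at most $m+1$, so it equals $P$.

The learning algorithm of [1] takes $A$ sparse and $B,D$ diagonal. For $p\ge2$ these parameters form a null set, so the statement of Theorem 1 does not cover them. The proof does.

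**Corollary 1.** *Fix any set of off-diagonal entries of $A,B,D$ at zero. Then Theorem 1 holds for generic values of the remaining coordinates. In particular, if $B$ and $D$ are diagonal, the off-diagonal entries of $A$ are identifiable.*

*Proof.* Genericity of $A,B,D$ enters only through Lemma 5. The test matrices in its proof are multiples of $I$, so they respect every such pattern. When $B$ and $D$ are diagonal, $A$ and $A+q_0B+D$ agree off the diagonal. ∎

### B. Recovery from Finitely Many Covariances

When $m$ is known, $P$ can be found from a finite linear system.

**Corollary 2.** *Let $n=p(m+1)$. For generic parameters, $(P_1,\dots,P_{m+1})$ is the only solution $(Q_1,\dots,Q_{m+1})$ of*

$$\Gamma_k+\sum_{j=1}^{m+1}Q_j\Gamma_{k-j}=0,\qquad m<k\le m+n.\tag{6}$$

*Proof.* By Lemma 1(a), $P$ gives a solution. Let $Q$ be the polynomial of any solution, with $Q_0=I$. Put $d=\det P$, so that $d(0)=1$ and $\deg d\le n$. The series $d\,Q\Gamma=Q\,\mathrm{adj}(P)\,(P\Gamma)$ has no power above $m+n$. Each coefficient of $Q\Gamma$ beyond that index is therefore a linear combination of the preceding $n$ coefficients. By (6) and induction, they all vanish. So $Q$ is a recurrence, and Theorem 1 gives $Q=P$. ∎

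The rank computation in [1] works with the shorter range $m<k\le2m+1$. That range is not part of the identifiability theorem, and we do not rederive it.

## VI. Conclusion

The identifiability theorem of [1] follows from the absence of cancellation between $P$ and $N$, and this can be checked by varying the noise alone. Two questions remain for further study.

- The argument is asymptotic. A finite-sample bound would need to quantify how far $N$ is from singular at the zeros of $\det P$.
- Once $P$ is known, so is $N$, by (4). Its coefficients carry further information on $A$ and $q$, which we have not used.

## References

[1] H. Hosseini, S. Kannan, B. Zhang and R. Poovendran, "Learning temporal dependence from time-series data with latent variables," arXiv:1608.07636, 2016.

[2] P. Geiger, K. Zhang, M. Gong, D. Janzing and B. Schölkopf, "Causal inference by identification of vector autoregressive processes with hidden components," in *Proc. ICML*, 2015.

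[3] E. J. Hannan, "The identification of vector mixed autoregressive-moving average systems," *Biometrika*, vol. 56, 1969.

[4] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[5] E. Kaltofen and G. Yuhasz, "On the matrix Berlekamp–Massey algorithm," *ACM Transactions on Algorithms*, vol. 9, no. 4, 2013.

[6] P. A. Zadrozny, "Extended Yule–Walker identification of VARMA models with single- or mixed-frequency data," CESifo Working Paper 5884, 2016.

[7] B. D. O. Anderson, M. Deistler, E. Felsenstein, B. Funovits, L. Koelbl and M. Zamani, "Multivariate AR systems and mixed frequency data: G-identifiability and estimation," *Econometric Theory*, vol. 32, 2016.

[8] F. Barraquand and J. Gibaud, "Identifiability of linear stochastic state-space models with application to ecology," arXiv:2508.08714, 2025.

[9] W. L. De Koning, "Optimal estimation of linear discrete-time systems with stochastic parameters," *Automatica*, vol. 20, 1984.

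[10] J. Li, J. Lu and W. Su, "Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback," arXiv:2402.04074, 2024.

## Appendix: Proof of Theorem 1

We need one standard fact, which follows from Fubini's theorem by induction on the number of variables.

**Lemma 2.** *A nonzero polynomial in real variables, with real or complex coefficients, vanishes only on a Lebesgue null set.*

Since $P(0)=I$, the polynomial $\det P$ has finitely many complex zeros, and $0$ is not among them.

**Lemma 3.** *Suppose that $N(r)$ is invertible at every zero $r$ of $\det P$. Then every recurrence has the form $Q=RP$ for a matrix polynomial $R$.*

*Proof.* By Lemma 1(a), the series $G=\Gamma P^*=(P\Gamma)^*$ has finitely many negative powers. Its entries thus lie in the field $\mathbb R((s))$ of formal Laurent series, where $PG=N$ gives $G=P^{-1}N$. Consider

$$K=QG=(Q\Gamma)P^*.$$

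The first expression has finitely many negative powers, and the second has finitely many positive powers. So $K$ is a Laurent polynomial, and

$$QP^{-1}N=K$$

is an identity between rational matrices.

The rational matrix $R=QP^{-1}$ can have a pole in $\mathbb C$ only at a zero $r$ of $\det P$. But there $r\ne0$ and $N(r)$ is invertible, so $R=KN^{-1}$ is regular at $r$. Having no poles in $\mathbb C$, the matrix $R$ is a polynomial. ∎

To verify the hypothesis of Lemma 3, let $S_A$ be the finite set of $r\in\mathbb C\setminus\{0\}$ such that $r$ or $1/r$ is an eigenvalue of $A$.

**Lemma 4.** *Fix a stable $(A,B,D,q)$ for which $\det P$ has no zero in $S_A$. Then the hypothesis of Lemma 3 holds for almost every $(\Sigma_V,\Sigma_W)$.*

*Proof.* Let $r$ be one of the finitely many zeros of $\det P$. It does not depend on $(\Sigma_V,\Sigma_W)$. Every $\Gamma_k$ is linear in this pair, so $\det N(r)$ is a polynomial in it. By Lemma 1(b), its value at $(0,I)$ is

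$$\det(I-rA)\,\det U\,\det(I-r^{-1}A^T),$$

which is nonzero because $r\notin S_A$. Apply Lemma 2. ∎

**Lemma 5.** *For almost every $(A,B,D,q)$, the polynomial $\det P$ has no zero in $S_A$, and $P_{m+1}$ is invertible.*

*Proof.* Both claims concern only the formula (3), so our test points need not be stable.

Fix $A$ and $r\in S_A$. Then $\det P(r)$ is a polynomial in $(B,D,q)$. At $B=bI$, $D=0$, $q_0=1$, it equals $\det(I-rA-rbI)$, which is nonzero for large $b$. Lemma 2 and Fubini's theorem give the first claim.

Next, $\det P_{m+1}$ is a polynomial in $(A,B,D,q)$. At $A=D=I$, $B=-I$, $q_{\theta_{\max}}=1$, we have $P(s)=\big((1-s)^2+s^{\theta_{\max}+1}\big)I$, so $P_{m+1}$ is $I$ or $2I$. Lemma 2 gives the second claim. ∎

*Proof of Theorem 1.* By Lemmas 4 and 5 and Fubini's theorem, for generic parameters the hypothesis of Lemma 3 holds and $P_{m+1}$ is invertible. (Fubini's theorem applies here and in Lemma 5 because the exceptional sets are Borel: having a common zero in $\mathbb C\setminus\{0\}$ defines a $\sigma$-compact set of coefficients, and the coefficients are Borel in the parameters.)

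By Lemma 1(a), $P$ is a recurrence. By Lemma 3, any recurrence is $Q=RP$ with $R$ a polynomial, and $R(0)=I$. Since $P_{m+1}$ is invertible,

$$\deg Q=\deg R+m+1.$$

Thus $\deg Q\ge m+1$, with equality only if $R=I$. So $P$ is the unique recurrence of least degree, and the covariances determine it.

It remains to read off (3). The degree of $P$ gives $m=\max(\theta_{\max},1)$, and

$$-P_1=A+q_0B+D,\qquad -P_2=q_1B-AD.$$

If $\theta_{\max}\ge2$, then also $-P_{m+1}=q_{\theta_{\max}}B$. Here $q_{\theta_{\max}}>0$ because $P_{m+1}$ is invertible, so $B$ is determined up to a positive scalar. ∎
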